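# Price shocks convexify multi-stage stochastic integer programs far from the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider multi-stage stochastic integer programs with additive dynamics, a multi-dimensional general integer state, and deterministic constraints. The price is a bounded market process, with arbitrary dependence across stages, plus an independent shock with a regular positive density, for instance a Gaussian of any fixed variance. The extreme decisions are assumed to generate the state lattice. When the final constraints are enforced by convex Lipschitz penalties, we prove that the Bellman function with $n$ stages to go is within $O(n^{-\beta})$ of its convex envelope at every state, for some $\beta>0$. Keeping integrality in the last $k$ stages only then gives a lower bound and an integer policy whose gap is $O(k^{-\beta})$, uniformly in the horizon. For firm polyhedral constraints, weakly dependent prices and states satisfying a Slater condition, the error of this lower bound still tends to zero uniformly in the horizon. If moreover the final state is prescribed, the Bellman function equals its convex envelope at these states for all large $n$. Tight affine cuts thus exist there without a binary expansion of the state.

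**Key-words:** stochastic integer programming, dual dynamic programming, convex envelope, tight cuts, discrete convexity.

## 1 Introduction

An operator takes integer decisions at dates $t=0,\dots,T-1$ and accounts for the cumulated volumes at date $T$. Let $\mathcal U\subset\mathbb Z^{m'}$ be the set of integer points of a polytope, $P=\operatorname{conv}\mathcal U$, and $A\in\mathbb Z^{m\times m'}$. The market is a finitely valued process $(\xi_t)_{0\le t\le T}$ with an arbitrary law, and $\mathcal G_t=\sigma(\xi_0,\dots,\xi_t)$. The price vector is

$$c_t=\bar c_t+\eta_t, \tag{1}$$

where $\bar c_t$ is $\mathcal G_t$-measurable and $|\bar c_t|\le K$. The shocks $\eta_t$ are i.i.d. and independent of the market. They represent transient items such as freight rates or spot premiums. The problem is

$$\inf\ \mathbb E\Big[\sum_{t=0}^{T-1}c_t\cdot u_t+g(x_T)\Big]\quad\text{subject to}\quad u_t\in\mathcal U,\quad x_{t+1}=x_t+Au_t, \tag{2}$$

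where $x_0\in\mathbb Z^m$ and $u_t$ is a function of $(\xi_s,\eta_s)_{s\le t}$. The next two assumptions hold throughout.

**Assumption 1.1.** *The vectors $A(u-u')$, where $u,u'$ are vertices of $P$, generate the group $\mathbb Z^m$.*

For binary decisions this is automatic, after a change of coordinates on the reachable states. The states themselves need not be binary.

**Assumption 1.2.** *The shock $\eta_t$ is integrable, and has a density that is bounded away from zero on each compact set. For distinct $u,u'\in\mathcal U$, the variable $\eta_t\cdot(u-u')$ has a bounded density.*

Every nondegenerate Gaussian law qualifies. Until Section 7, which treats firm constraints, the final constraints are penalized as in a take-or-pay contract.

**Assumption 1.3.** *We have $g(x)=\sum_{i=1}^q g_i(\ell_i\cdot x)$, where $\ell_i\in\mathbb Z^m$ and the $g_i$ are convex, $L$-Lipschitz and $\mathcal G_T$-measurable.*

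Cen [3] studied integer contract models of this type by dual dynamic programming. Affine cuts recover at best the convex envelope of a Bellman function, and he showed that this suffices for binary states. For general integer states he introduced a hierarchy of bounds, in which the last stages are solved exactly and an envelope is taken at each earlier stage. He observed that the bound deteriorates along the backward recursion, and left its error unquantified.

Later exact methods avoid the envelope. They binarize the state [17], use nonconvex cuts [1, 16], or index the cuts by residue classes [14]. Convexity on residue classes is proved for deterministic value functions in [10]. Scaled cuts [8] converge to the envelope of the expected recourse function, which raises again the question of how accurate that envelope is. Two-stage recourse functions are known to be nearly convex when a random right-hand side is widely dispersed [7, 15]. That mechanism is absent from (2), where the constraints contain no noise and the law of the shock is fixed. Convex extensibility has been proved for a logit pricing model with unit demands, under an additional hypothesis [9]. The closest precedent in spirit is the theorem of Odlyzko and Richmond [12] on the log-concavity of high convolution powers in dimension one.

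In this article we show that, with price shocks, the backward recursion removes nonconvexity. Write $n=T-t$ for the number of remaining stages.

- Under Assumption 1.3, and for any market process, the Bellman function is within $Cn^{-\beta}$ of its convex envelope everywhere (Theorem 4.4).
- In the same setting, Cen's hierarchy with $k$ exact stages has error at most $Ck^{-\beta}$, uniformly in $T$. An integer forward pass attains the same accuracy (Theorem 5.1).
- Still in that setting, the envelope is *exact* for large $n$ wherever its curvature is of order $1/n$ in all directions (Theorem 6.2).
- With firm constraints and weakly dependent prices, the hierarchy converges uniformly in $T$ at Slater states. If the final state is prescribed, or more generally if the constraints bind in all directions, the envelope is exact at these states for large $n$ (Theorem 7.5).

To our knowledge these are the first results of this kind for general integer states in arbitrary dimension. The exponent $\beta$ depends on the data, and we make no claim that it is sharp.

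The main step is a coupling of two optimal trajectories. If they often take different decisions, averaging them gives a gain that outweighs any nonconvexity. If they rarely do, Hardy's inequality provides a date at which the nonconvexity between them is negligible. The regularity estimates adapt Oleinik's one-sided bound [13] and Duhamel's formula to the Bellman recursion.

Section 2 sets up the recursion and Section 3 proves its regularity. Section 4 bounds the distance to the envelope. Sections 5 and 6 give the consequences for dual dynamic programming and for tight cuts. Section 7 deals with firm constraints.

## 2 Dynamic programming principle

Let $\mathbb E_\eta$ denote integration over $\eta_t$ alone. The integer and relaxed Bellman operators are

$$\mathcal B_t\phi(x)=\mathbb E_\eta\min_{u\in\mathcal U}\{c_t\cdot u+\phi(x+Au)\},\qquad 
\mathcal R_t\phi(x)=\mathbb E_\eta\inf_{u\in P}\{c_t\cdot u+\phi(x+Au)\}. \tag{3}$$

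Both are monotone, commute with the addition of constants, and preserve Lipschitz bounds. The second preserves convexity. The Bellman functions are defined on $\mathbb Z^m$ by

$$Q_T=g,\qquad \mathcal Q_{t+1}=\mathbb E[Q_{t+1}\mid\mathcal G_t],\qquad Q_t=\mathcal B_t\mathcal Q_{t+1}. \tag{4}$$

Thus $Q_t$ is the optimal cost-to-go just before $\eta_t$ is observed. All statements below hold at every node of the market tree.

We write
$$\nabla_z\phi(x)=\phi(x+z)-\phi(x),\qquad \Delta_z\phi(x)=\phi(x+z)+\phi(x-z)-2\phi(x),$$
and $\nabla_i=\nabla_{e_i}$. For $\phi$ defined on $\mathbb Z^m$, $\operatorname{conv}\phi$ is its greatest convex minorant on $\mathbb R^m$. Its multilinear interpolation is $\tilde\phi(x)=\mathbb E\,\phi(\lfloor x+U\rfloor)$, with $U$ uniform on $[0,1)^m$. A *tight cut* at $x$ is an affine minorant of $\phi$ on $\mathbb Z^m$ that equals $\phi$ at $x$.

The letter $C$ denotes positive constants depending only on $A$, $\mathcal U$, $K$, the law of the shock, the $\ell_i$ and $L$. They never depend on $T$, on the market process, or on the particular $g_i$. In estimates, $n=0$ is read as $n=1$.

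**Example 2.1.** Take two cargo sizes: $m=1$, $\mathcal U=\{0,1\}^2$, $A=(2,3)$, $g(x)=|x|$ and $\bar c_t=(0,1)$. Without shocks, $Q_t$ equals $0$ at the even points of $[-2n,0]$ and $1$ at the odd ones. Its distance to the envelope does not decrease with $n$, so Assumption 1.2 cannot simply be dropped.

At a given node, define for $v\in\mathbb R^{\mathcal U}$
$$F(v)=\mathbb E_\eta\min_{u\in\mathcal U}\{c_t\cdot u+v_u\}.$$
The minimizer is almost surely unique. Let $p(v)$ be its law, and put
$$\operatorname{Rem}_v(w)=F(v)+p(v)\cdot w-F(v+w).$$

**Lemma 2.2.** *The function $F$ is concave, with Lipschitz gradient $p$, and*

$$\operatorname{Rem}_v(w)\ge |p(v+w)-p(v)|^2/C,\qquad 
|\operatorname{Rem}_v(w)-\operatorname{Rem}_v(w')|\le C(|w|+|w'|)|w-w'|, \tag{5}$$

*with $C$ depending only on $\mathcal U$ and the law of the shock. For each $R$ there is $p_0>0$ such that, if $v_u=\lambda\cdot Au$ with $|\lambda|\le R$, then $p(v)$ gives mass at least $p_0$ to every vertex of $P$.*

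*Proof.* By Assumption 1.2, two of the numbers $c_t\cdot u+v_u$ are within $\theta$ of each other with probability at most $C\theta$. Hence the supergradient $p$ is Lipschitz. This gives the second inequality. The first holds for every concave function with a Lipschitz gradient [11, Theorem 2.1.5]. Finally, each vertex is the unique minimizer for $c_t+A^\top\lambda$ in some fixed ball, and this ball has probability bounded below. ∎

## 3 Regularity of the Bellman function

In this section only, we replace Assumption 1.3 by a weaker condition, which is needed in Section 7:

$$|g-g^c|\le B\ \text{ on }\mathbb Z^m,\quad\text{for a convex, $B$-Lipschitz, $\mathcal G_T$-measurable } g^c. \tag{6}$$

Here $B\ge1$, and constants may depend on $B$. The relaxed values are $W_T=g^c$ and $W_t=\mathcal R_t\mathbb E[W_{t+1}\mid\mathcal G_t]$. All $Q_t$ and $W_t$ are $\Lambda$-Lipschitz with $\Lambda=3B$.

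Let $\mathcal S$ be the set of nonzero vectors $A(u^1-u^0)$, where $[u^0,u^1]$ is an edge of $P$. The graph of $P$ is connected, so $\mathcal S=-\mathcal S$ generates $\mathbb Z^m$.

**Lemma 3.1.** *Let $z\in\mathcal S$, and let $\phi$ be $\Lambda$-Lipschitz with $\Delta_z\phi\le M$, where $0\le M\le2\Lambda|z|$. Then $\Delta_z\mathcal B_t\phi\le M-M^2/C$. If $\phi$ is defined on $\mathbb R^m$, the same holds for $\mathcal R_t$.*

*Proof.* Write $z=Ae$ with $e=u^1-u^0$, and put $\Lambda_z=\Lambda|z|$. Choose $\zeta$ orthogonal to $e$ such that $\zeta\cdot(u-u^0)\ge\operatorname{dist}(u,[u^0,u^1])$ on $P$. Consider the cylinder of prices
$$C'\zeta+w+se/|e|^2,\qquad w\perp e,\quad |w|\le1,\quad |s|\le4\Lambda_z .$$
If $C'$ is large enough, then for these prices all minimizers in (3) lie on the edge.

The law of $c_t$ is a mixture of the uniform law on the cylinder, with a fixed positive weight, and of another law. The operator attached to the other law preserves the bound $\Delta_z\phi\le M$: use at $x\pm z$ the decision that is optimal at $x$. Up to a translation and a constant, the uniform part gives
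$$\psi(y)=\mathbb E\min_{\theta\in\Theta}\{s\theta+\phi(y+\theta z)\},$$
where $s$ is uniform on $[-4\Lambda_z,4\Lambda_z]$ and $\{0,1\}\subset\Theta\subset[0,1]$.

Let $\theta(s)$ be a minimizer at $y$, for $s\in\mathbb R$. It equals $1$ for $s<-\Lambda_z$ and $0$ for $s>\Lambda_z$. Use $\theta(s\pm M)$ at $y\pm z$, and set $\rho=M/(8\Lambda_z)\le1/4$. The law of $\theta(s+M)$ is that of $\theta(s)$ with mass $\rho$ moved from $1$ to $0$. For $\theta(s-M)$ the same mass moves from $0$ to $1$. A change of variable gives
$$\mathbb E\big[s\theta(s+M)+s\theta(s-M)-2s\theta(s)\big]=\rho M .$$
Therefore
$$\Delta_z\psi(y)\le\rho M+\mathbb E\,\Delta_z\phi(y+\theta(s)z)-\rho\,\Delta_z\phi(y)-\rho\,\Delta_z\phi(y+z).$$
The values $0$ and $1$ of $\theta(s)$ each have probability at least $3/8\ge\rho$. So the last three terms integrate $\Delta_z\phi$ against a nonnegative measure of mass $1-2\rho$. We obtain $\Delta_z\psi\le M-\rho M$. ∎

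**Lemma 3.2.** *Let $\phi$ be convex on $\mathbb R^m$, with $\Delta_z\phi\le M$ for all $z\in\mathcal S$. Then subgradients at $x$ and $y$ differ by at most $CM(1+|x-y|)$, and*
$$0\le\mathcal B_t\phi-\mathcal R_t\phi\le CM^2 .$$

*Proof.* Let $\lambda\in\partial\phi(x)$ and $\psi=\phi-\phi(x)-\lambda\cdot(\cdot-x)\ge0$. We have $\psi(x+kz)\le k^2M$ for $z\in\mathcal S$ and $k\in\mathbb N$. Since $\mathcal S$ spans $\mathbb R^m$, convexity gives $\psi\le CMr^2$ on the ball of radius $2r$ about $x$, for $r\ge1$. Thus $\psi$ is $CMr$-Lipschitz on the ball of radius $r$, which proves the first claim.

The objective in (3) is therefore $(c_t+A^\top\lambda)\cdot u$ plus a $CM$-Lipschitz function on $P$. A vertex minimizing the linear part is within $CM$ of the minimum over $P$. It is exactly optimal unless the linear part at another vertex is within $CM$ of its own. This exception has probability at most $CM$. ∎

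**Corollary 3.3.** *For $x,y\in\mathbb Z^m$,*

$$|Q_t(x)-W_t(x)|\le C,\qquad |\nabla_iQ_t(x)-\nabla_iQ_t(y)|\le C\big(n^{-1/2}+|x-y|/n\big). \tag{7}$$

*Proof.* Each step of Lemma 3.1 increases $1/M$ by at least $1/C$. Hence $\Delta_zQ_t\le C/n$ and $\Delta_zW_t\le C/n$ for $z\in\mathcal S$. The first bound follows from Lemma 3.2, because $\sum n^{-2}<\infty$.

The function $G=Q_t-W_t$ is bounded, and $\Delta_zG\le C/n$ because $W_t$ is convex. So
$$G(x+kz)\le G(x)+k\nabla_zG(x)+Ck^2/n .$$
Taking $k=\lceil\sqrt n\rceil$, and using both $z$ and $-z$, gives $|\nabla_zG|\le Cn^{-1/2}$. The same bound holds for $\nabla_iG$, since $\mathcal S$ generates $\mathbb Z^m$. Lemma 3.2 controls $\nabla_iW_t$. ∎

To obtain two-sided second-order bounds we use a summation by parts.

**Lemma 3.4.** *Let $S=\sum_{j=1}^kAu_j$, with $k\ge0$, where the $u_j\in\mathcal U$ are independent and take each vertex value with probability at least $p_0$. If $|f(y)|\le a+b|y-\mathbb ES|$ on $\mathbb Z^m$, then*
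$$|\mathbb E\,\nabla_if(S)|\le C\big(a(k+1)^{-1/2}+b\big),$$
*where $C$ also depends on $p_0$.*

*Proof.* The difference $\nabla_if$ is a bounded sum of translates of differences $\nabla_zf$ with $z\in\mathcal S$. It suffices to treat one of these, say $z=A(u^1-u^0)$.

With probability $2p_0$, generate $u_j$ by a fair choice between $u^0$ and $u^1$. Let $N$ be the number of such steps. Then $S=S'+Hz$, where $H$ is binomial$(N,\frac12)$ given $(S',N)$. Add one more fair coin to $H$ to obtain $H'$. The identity $\binom N{h-1}-\binom Nh=\binom{N+1}h\frac{2h-N-1}{N+1}$ gives
$$\mathbb E\,\nabla_zf(S)=2\,\mathbb E\Big[f(S'+H'z)\,\frac{2H'-N-1}{N+1}\Big].$$
The last factor has second moment $\mathbb E\frac1{N+1}\le\frac1{2p_0(k+1)}$. Also $\|f(S'+H'z)\|_{L^2}\le C(a+b\sqrt{k+1})$. Apply the Cauchy–Schwarz inequality. ∎

**Proposition 3.5.** *For all $x,y\in\mathbb Z^m$ and all $i,j$,*

$$|\nabla_i\nabla_jQ_t(x)|\le\frac Cn,\qquad 
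|\nabla_i\nabla_jQ_t(x)-\nabla_i\nabla_jQ_t(y)|\le\frac Cn\Big(\frac{|x-y|}{\sqrt n}\Big)^{1/2}. \tag{8}$$

*Proof.* Fix $t$, a node, a state $x$, and an integer $1\le k\le n/2$. We linearize the recursion along a reference path starting at $y_t=x$. For $t\le s<t+k$ put
$$\lambda_s=\big(\nabla_i\mathcal Q_{s+1}(\lfloor y_s\rfloor)\big)_i,\quad v^s=(\lambda_s\cdot Au)_u,\quad p^s=p(v^s),\quad y_{s+1}=y_s+\sum_up^s_uAu .$$
These objects are $\mathcal G_s$-measurable, and $p^s$ gives mass at least $p_0$ to each vertex. Define
$$w^s(y)_u=\mathcal Q_{s+1}(y+Au)-\mathcal Q_{s+1}(y)-\lambda_s\cdot Au,\qquad R_s(y)=\operatorname{Rem}_{v^s}(w^s(y)).$$
For some $a_s$ independent of $y$, we then have

$$Q_s(y)=a_s+\sum_up^s_u\mathcal Q_{s+1}(y+Au)-R_s(y). \tag{9}$$

Let $M_s$ be the supremum of $|\nabla_i\nabla_jQ_s|$ over indices, states and nodes. By (7), $|w^s(y)|\le C(n^{-1/2}+|y-y_s|/n)$. Also $|\nabla_jw^s|\le CM_{s+1}$. Hence (5) gives

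$$|\nabla_jR_s(y)|\le CM_{s+1}\big(n^{-1/2}+|y-y_s|/n\big). \tag{10}$$

Given the whole market path, draw independent $u_s$ with laws $p^s$. Put $X_t=x$ and $X_{s+1}=X_s+Au_s$, so that $X_s$ has conditional mean $y_s$. Iterating (9) and differencing, we get for $h\in\mathbb Z^m$

$$\nabla_i\nabla_jQ_t(x+h)=\mathbb E\,\nabla_i\nabla_jQ_{t+k}(X_{t+k}+h)-\sum_{s=t}^{t+k-1}\mathbb E\,\nabla_i\nabla_jR_s(X_s+h). \tag{11}$$

Let $|h|\le\sqrt n$. We apply Lemma 3.4 conditionally on the market path. For the first term, take $f$ equal to $\nabla_jQ_{t+k}(\cdot+x+h)$ minus its value near the mean. By (7), this term is at most $C(kn)^{-1/2}$ in absolute value. By (10), the sum is at most $C(k/n)^{1/2}\max_{t<s\le t+k}M_s$.

Let $M^*=\max_s(T-s+1)M_s$, which is finite. For $\delta\le1/2$ and $n\ge2/\delta$, the choice $h=0$, $k=\lfloor\delta n\rfloor$ yields
$$(n+1)M_t\le C\delta^{-1/2}+C\delta^{1/2}M^* .$$
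Fix $\delta$ so that the last coefficient is at most $1/2$. For $n<2/\delta$ we have $M_t\le2\Lambda$. Hence $M^*\le C$, which is the first bound in (8).

For the second we may assume $n\ge4$ and $1\le|h|\le\sqrt n$, where $h=y-x$. Subtract (11) at $0$ from (11) at $h$. The sums contribute at most $C(k/n)^{1/2}/n$. Telescope the first terms along a lattice path from $0$ to $h$. Lemma 3.4 with $a=C/n$ and $b=0$ bounds their difference by $C|h|/(n\sqrt k)$. Take $k=\lfloor|h|\sqrt n/2\rfloor$. ∎

We record two properties of the interpolation. For $x,w\in\mathbb R^m$,

$$\tilde Q_t\le\mathcal B_t\tilde{\mathcal Q}_{t+1},\qquad |\Delta_w\tilde Q_t(x)|\le C|w|(1+|w|)/n. \tag{12}$$

The first holds because the mean of a minimum is at most the minimum of the means. For the second, (8) shows that the partial derivatives of $\tilde Q_t$ at $x$ and $y$ differ by at most $C(1+|x-y|)/n$.

## 4 Distance to the convex envelope

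We return to Assumption 1.3. For $x^\pm\in\mathbb Z^m$ with midpoint $\bar x$, define the defect
$$D_t(x^+,x^-)=2\tilde Q_t(\bar x)-Q_t(x^+)-Q_t(x^-).$$
By (7), $D_t\le C_0$ for a constant $C_0$.

Run two optimal trajectories from $x^+$ and $x^-$ in the same market. At each stage their decisions have laws $p^+$ and $p^-$ as in Lemma 2.2. We draw the two decisions, independently of the future market, so that they differ with probability exactly $\frac12\|p^+-p^-\|_1$.

We index this process by the number $j=n,n-1,\dots$ of remaining stages. Let $d_j$ be the difference of the two states and $D_{(j)}$ their defect. Let $\nu_j$ be the conditional probability of disagreement in the step from $j$ to $j-1$. Put
$$\mathcal E_j=\sum_{j<i\le n}\nu_i^2 .$$

**Lemma 4.1.** *There is $\gamma>0$, depending only on $\mathcal U$ and the law of the shock, with the following property. Let $Z_j=D_{(j)}-\gamma\mathcal E_j$ and $J\ge1$. For every stopping time $\sigma$ of the coupled process with values in $[J,n]$,*
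$$D_t(x^+,x^-)\le\mathbb EZ_\sigma+C/J .$$

*Proof.* Consider one step, at date $s=T-j$, from states $x^\pm$. Put
$$v^0_u=\tilde{\mathcal Q}_{s+1}(\bar x+Au),\qquad v^\pm_u=\mathcal Q_{s+1}(x^\pm+Au).$$
By (12), $D_{(j)}\le2F(v^0)-F(v^+)-F(v^-)$. Expand $F(v^0)$ once at $v^+$ and once at $v^-$. By (5), the two remainders sum to at least $2\gamma\nu_j^2$. Thus
$$D_{(j)}\le p^+\cdot(v^0-v^+)+p^-\cdot(v^0-v^-)-2\gamma\nu_j^2 .$$

Let $u^\pm$ be the coupled decisions and $\bar x'$ the new midpoint. The first two terms equal the conditional expectation of
$$D_{(j-1)}+\Delta_w\tilde{\mathcal Q}_{s+1}(\bar x'),\qquad w=A(u^+-u^-)/2 .$$
The second difference vanishes when the decisions agree, and is at most $C/j$ otherwise. Its contribution is at most $C\nu_j/j\le\gamma\nu_j^2+C/j^2$. Hence $Z_j$ is at most the conditional expectation of $Z_{j-1}$ plus $C/j^2$. Optional stopping concludes. ∎

The defect is small whenever each constraint sees the two states as either very close or very far apart.

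**Lemma 4.2.** *There is a constant $C_1$ with the following property. Let $d=x^+-x^-$, let $I\subset\{1,\dots,q\}$, and put $a=1+\sum_{i\in I}|\ell_i\cdot d|$. If $|\ell_i\cdot d|\ge C_1(n+a)$ for all $i\notin I$, then $D_t(x^+,x^-)\le Ca^2/n$.*

*Proof.* The subspace $\{w:\ell_i\cdot w=0,\ i\in I\}$ is rational. It therefore contains $w\in\mathbb Z^m$ with $|w-d/2|\le Ca$. By (12),
$$2\tilde Q_t(\bar x)\le Q_t(x^+-w)+Q_t(x^-+w)+Ca^2/n .$$
From $x^+-w$ use the decisions that are optimal from $x^+$, and from $x^-+w$ those that are optimal from $x^-$. Let $Y^\pm$ be the final states of the two optimal trajectories. Then
$$D_t\le\mathbb E\big[g(Y^+-w)+g(Y^-+w)-g(Y^+)-g(Y^-)\big]+Ca^2/n .$$
The terms with $i\in I$ vanish. Let $i\notin I$. Since $|Y^+-Y^--d|\le Cn$, the number $\ell_i\cdot w$ lies between $0$ and $\ell_i\cdot(Y^+-Y^-)$ if $C_1$ is large. The corresponding term is nonpositive by convexity of $g_i$. ∎

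The next lemma is a consequence of a weighted Hardy inequality.

**Lemma 4.3.** *Given $C_2,\gamma>0$, there are $\alpha\in(0,1/4]$ and $C$ with the following property. Let $J\ge4$ be an integer, and let $\nu_i\ge0$, $J<i\le J^2$, satisfy $\sum\nu_i^2\le C_2$. Put $s_j=\sum_{J<i\le j}\nu_i$. Then some $j\in[J,J^2]$ satisfies*

$$C_2\,\frac{J+s_j^2}{j}-\gamma\sum_{j<i\le J^2}\nu_i^2\le CJ^{-\alpha}. \tag{13}$$

*Proof.* Take $\alpha=\min\{1/4,\gamma/(10C_2)\}$ and $\Sigma=\sum i^\alpha\nu_i^2$. We average the left side of (13) with weights $j^{\alpha-1}$, $J\le j\le J^2$.

By Cauchy–Schwarz, $s_j^2\le2\sqrt j\sum_{J<i\le j}\sqrt i\,\nu_i^2$. Since $\sum_{j\ge i}j^{\alpha-3/2}\le5i^{\alpha-1/2}$, we get
$$\sum_jj^{\alpha-2}(J+s_j^2)\le3J^\alpha+10\Sigma .$$
On the other hand,
$$\sum_jj^{\alpha-1}\sum_{i>j}\nu_i^2\ge\sum_i\nu_i^2\,\frac{i^\alpha-J^\alpha}\alpha\ge\frac{\Sigma-C_2J^\alpha}\alpha .$$
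By the choice of $\alpha$, the weighted sum is at most $CJ^\alpha$. The total weight is at least $(J^{2\alpha}-J^\alpha)/\alpha\ge J^{2\alpha}/C$. ∎

**Theorem 4.4.** *Under Assumptions 1.1–1.3 there are $C$ and $\beta\in(0,1]$, independent of the horizon and of the market process, such that*

$$0\le\tilde Q_t-\operatorname{conv}Q_t\le C(T-t)^{-\beta}\quad\text{on }\mathbb R^m. \tag{14}$$

*The same holds for $\mathcal Q_t$.*

*Proof.* By (7) we may assume that $n$ is large. Fix $x^\pm$ and put $J_0=\lfloor n^{6^{-q-1}}\rfloor$.

*Step 1: number of disagreements.* Let $N_j$ count the disagreements at steps $J_0<i\le j$. Since $1+(e-1)\nu\le e^{2\nu}$, we have
$$\mathbb E\exp\Big(N_j-2\sum_{J_0<i\le j}\nu_i\Big)\le1 .$$
Apply Markov's inequality and a union bound. With probability at least $1-1/n$,

$$|d_j-d_{J_0}|\le C\Big(\log n+\sum_{J_0<i\le j}\nu_i\Big)\quad\text{for all }j\in[J_0,n]. \tag{15}$$

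*Step 2: a good date.* We claim that on the event (15), some $j\in[J_0,n]$ has $Z_j\le CJ_0^{-\alpha}$. If $\gamma\mathcal E_{J_0}\ge C_0$, take $j=J_0$. Assume then that $\mathcal E_{J_0}<C_0/\gamma$.

For $J=J_0,J_0^6,\dots,J_0^{6^q}$, the $q+1$ intervals $(J^{1/2},J^3]$ are disjoint. Choose $J$ whose interval contains none of the $q$ numbers $|\ell_i\cdot d_{J_0}|$. Note that $J^2\le n$. Let
$$I=\{i:|\ell_i\cdot d_{J_0}|\le J^{1/2}\}.$$
For $J\le j\le J^2$, (15), Cauchy–Schwarz and $\log n\le C\sqrt{J_0}$ give
$$|d_j-d_{J_0}|\le C(\sqrt J+s_j)\le CJ,$$
with $s_j$ as in Lemma 4.3. So Lemma 4.2 applies with $j$ remaining stages. Indeed $a\le C(\sqrt J+s_j)\le CJ$, and for $i\notin I$
$$|\ell_i\cdot d_j|\ge J^3-CJ\ge C_1(j+a).$$
It yields $D_{(j)}\le C(J+s_j^2)/j$ for all these $j$. Lemma 4.3 now proves the claim.

*Step 3: stopping.* Stop at the first date at which $Z_j\le CJ_0^{-\alpha}$, or at $J_0$ if there is none. Although $J$ and $I$ depend on the whole path, this rule is a stopping time. Since $Z_j\le C_0$ always, Lemma 4.1 gives

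$$D_t(x^+,x^-)\le CJ_0^{-\alpha}+C_0/n+C/J_0\le Cn^{-\beta},\qquad\beta=\alpha\,6^{-q-1}. \tag{16}$$

*Step 4: from midpoints to the envelope.* This is an argument of Hyers–Ulam type [5]. For real $x,y$, apply (16) to $\lfloor x+U\rfloor$ and $\lfloor y+U\rfloor$, and take expectations. By (8), $\tilde Q_t$ is within $C/n$ of an affine function on each ball of fixed radius. Hence
$$2\tilde Q_t\Big(\frac{x+y}2\Big)\le\tilde Q_t(x)+\tilde Q_t(y)+\varepsilon,\qquad\varepsilon=Cn^{-\beta}.$$
Let $M$ be the largest excess of $\tilde Q_t$ over its chord on a segment. Apply the last inequality to the subsegment that is centered at a maximizer and reaches the nearer endpoint. This gives $2M\le M+\varepsilon$, so $M\le\varepsilon$.

By induction, Jensen's inequality for $m+1$ points holds with error $m\varepsilon$. Carathéodory's theorem gives (14). Finally, $\mathbb E[\operatorname{conv}Q_t\mid\mathcal G_{t-1}]$ is a convex minorant of $\mathcal Q_t$, which gives the last assertion. ∎

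## 5 Dual dynamic programming with $k$ integer stages

Fix $1\le k\le T$, and define convex functions by

$$W^k_{T-k}=\operatorname{conv}Q_{T-k},\qquad \mathcal W^k_{t+1}=\mathbb E[W^k_{t+1}\mid\mathcal G_t],\qquad W^k_t=\mathcal R_t\mathcal W^k_{t+1}\quad(t<T-k). \tag{17}$$

**Algorithm 1**

- *Step 0.* Solve the integer problem on the last $k$ stages, and take the convex envelope of its value.
- *Step 1 (backward pass).* Solve the continuous recursion (17).
- *Step 2 (forward pass).* For $t<T-k$, choose $u_t\in\mathcal U$ minimizing $c_t\cdot u+\mathcal W^k_{t+1}(x_t+Au)$. Use the optimal policy on the last $k$ stages.

**Theorem 5.1.** *Under Assumptions 1.1–1.3, let $\bar v^k_t(x)$ be the expected cost of this policy from $x\in\mathbb Z^m$ at a date $t\le T-k$. Then*
$$W_t^k(x)\le Q_t(x)\le\bar v_t^k(x)\le W_t^k(x)+Ck^{-\beta},$$
*with $C$ and $\beta$ independent of $T$, $x$ and the market process.*

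*Proof.* The first two inequalities follow from monotonicity and feasibility.

Each subgradient of $\operatorname{conv}Q_{T-k}$ is the slope of an affine minorant of $Q_{T-k}$. So the envelope is $\Lambda$-Lipschitz. Translating convex combinations by $\pm z$ shows that it also inherits the bound $\Delta_z\le C/k$ for $z\in\mathcal S$. Lemma 3.1 then gives $\Delta_zW^k_s\le C/(T-s)$ for all $s\le T-k$.

Along the forward pass,
$$\bar v^k_t(x)-W^k_t(x)=\mathbb E\Big[\sum_{s=t}^{T-k-1}\big(\mathcal B_s\mathcal W^k_{s+1}-\mathcal R_s\mathcal W^k_{s+1}\big)(x_s)+\big(Q_{T-k}-\operatorname{conv}Q_{T-k}\big)(x_{T-k})\Big].$$
By Lemma 3.2 the sum is at most $C/k$. By Theorem 4.4 the last term is at most $Ck^{-\beta}$. ∎

**Remark 5.2.** Consider any recursion that is exact on the last $k$ stages and, at earlier stages, takes convex envelopes over the integer states, before or after the expectation. By backward induction it lies between $W^k$ and $Q$, since $W^k$ is built from convex minorants. Theorem 5.1 therefore bounds the error of the hierarchy in [3, Section 5]. Note that (17) uses the integer hull $P$ of a single stage, and that we do not account for sampling errors in solving it.

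## 6 Tight cuts

Combined with (8), approximate convexity becomes exact wherever there is curvature.

**Lemma 6.1.** *There is $C_m$, depending only on $m$, with the following property. Let $f:\mathbb Z^m\to\mathbb R\cup\{+\infty\}$, and let $\hat f$ be a finite convex minorant of $f$. Let $x\in\mathbb Z^m$ and $r\ge\sqrt m$. Suppose that:*

1. *on the ball $B(x,2r)$, each $\nabla_i\nabla_jf$ is finite, bounded by $\varepsilon$ in absolute value, and varies by at most $\omega$;*
2. *$\tilde f\le\hat f+\varepsilon$ on $B(x,r)$;*
3. *$\Delta_z\hat f(x)\ge\mu r^2$ for all $z\in\mathbb R^m$ with $|z|=r$.*

*If $\mu>C_m(\omega+\varepsilon/r^2)$, then $f$ has a tight cut at $x$.*

*Proof.* Take $x=0$ and let $H=(\nabla_i\nabla_jf(0))_{ij}$. Let $\pi(y)=a(y)+\frac12y^\top Hy$, where the affine function $a$ is chosen so that $\pi=f$ at $0,e_1,\dots,e_m$. Sum second differences of $f-\pi$ twice along a monotone lattice path. This gives
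$$|f(y)-\pi(y)|\le m\omega|y|^2\qquad(y\in\mathbb Z^m,\ |y|\le2r).$$
Also $|\tilde\pi-\pi|\le m\varepsilon$ and $\hat f\le\tilde f$. Hence, on the real ball of radius $r$, $|\hat f-\pi|$ is at most a dimensional constant times $\omega r^2+\varepsilon$.

For $C_m$ large, condition 3 now implies that all eigenvalues of $H$ are at least $\mu/2$. So $f(y)-a(y)\ge(\mu/4-m\omega)|y|^2\ge0$ at the lattice points of this ball. Moreover, the convex function $\hat f-a$ is positive on the sphere of radius $r$ and nonpositive at $0$. It is therefore positive outside the ball, where $f\ge\hat f>a$. ∎

**Theorem 6.2.** *Under Assumptions 1.1–1.3, for each $\mu>0$ there is $n_0$, independent of the horizon and of the market process, with the following property. Let $n\ge n_0$ and $x\in\mathbb Z^m$. If $\operatorname{conv}Q_t$ is $(\mu/n)$-strongly convex on $B(x,\sqrt n)$, then $Q_t$ has a tight cut at $x$. The same holds for $\mathcal Q_t$.*

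*Proof.* Apply Lemma 6.1 with $r=\delta\sqrt n$ and curvature $\mu/n$. By (8) and (14), we may take $\omega=C\sqrt\delta/n$ and $\varepsilon=Cn^{-\beta}$. Choose $\delta$ small, then $n_0$ large. ∎

The next section establishes the required curvature for weakly dependent prices.

## 7 Firm final constraints

Let $\mathfrak X=\{x:\ell_i\cdot x\le b_i,\ i=1,\dots,q\}$, with integer data, and suppose that $\mathfrak X$ contains an integer point. Let $V_t$ be the Bellman function when $g=0$ on $\mathfrak X$ and $g=+\infty$ elsewhere. Let $Q^L_t\le V_t$ be the Bellman function for the penalty
$$g^L(x)=L\sum_i(\ell_i\cdot x-b_i)^+ .$$

**Assumption 7.1.** *There are numbers $\varphi_j$ with $\sum_{j\ge0}\varphi_j\le\Gamma$ such that*
$$\big|\mathbb E[\psi(\bar c_s)\mid\mathcal G_t]-\mathbb E\psi(\bar c_s)\big|\le\varphi_{s-t}\qquad\text{whenever } s\ge t \text{ and } |\psi|\le1 .$$

This covers stagewise independent prices. It also covers prices driven by a Markov chain with a uniform Doeblin condition. Stationarity is not required.

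### 7.1 The fluid problem

For $\lambda\in\mathbb R^m$, let $u_s(\lambda)$ minimize $(c_s+A^\top\lambda)\cdot u$ over $\mathcal U$, and let $h_s(\lambda)$ be the unconditional expectation of the minimum. Then $\nabla h_s(\lambda)=\mathbb EAu_s(\lambda)$. With $\sigma_{\mathfrak X}$ the support function of $\mathfrak X$, set

$$\Phi_t(x)=\sup_\lambda\Big\{\sum_{s\ge t}h_s(\lambda)+\lambda\cdot x-\sigma_{\mathfrak X}(\lambda)\Big\}. \tag{18}$$

We call $x$ *$R$-regular* at date $t$ if (18) has a maximizer $\lambda$, called the multiplier, with $|\lambda|\le R$. The *fluid path* is then $\bar x_s=x+\sum_{t\le s'<s}\nabla h_{s'}(\lambda)$. It ends at a point $x^*\in\mathfrak X$, and $\lambda$ belongs to the normal cone $N_{\mathfrak X}(x^*)$. The multiplier is constant along this path.

Regularity follows from a Slater condition:

$$x+nAP\ \text{ contains a ball of radius }\delta_0n\text{ centered in }\mathfrak X. \tag{19}$$

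Indeed, under (19) the objective in (18) is at most $Cn-\delta_0n|\lambda|$, and it is at least $-Cn$ at $\lambda=0$. So $x$ is $(C/\delta_0)$-regular.

From now on, constants may depend on $R$ and $\Gamma$. They do not depend on $L$ unless this is indicated.

**Lemma 7.2.** *Let $x$ be $R$-regular at date $t$, with multiplier $\lambda$.*

*(i) If $|y-x|\le n/C$, then $y$ has a multiplier within $C|y-x|/n$ of $\lambda$, and*
$$\Phi_t(y)\le\Phi_t(x)+\lambda\cdot(y-x)+C|y-x|^2/n .$$

*(ii) If $x\in\mathbb Z^m$ and $n$ is large enough, a deterministic integer schedule drives $x$ into $\mathfrak X$. In particular $V_t(x)\le\Phi_t(x)+Cn$.*

*Proof.* (i) The variable $(\lambda'-\lambda)\cdot A(u_s(\lambda)-u_s(\lambda'))$ is nonnegative. Let $z\in\mathcal S$, and let $\lambda,\lambda'$ lie in a fixed ball. The cylinder in the proof of Lemma 3.1 shows that this variable equals $|z\cdot(\lambda'-\lambda)|$ with probability at least $|z\cdot(\lambda'-\lambda)|/C$.

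Hence each $h_s$ is strongly concave on that ball, uniformly in $s$. The objective in (18) is thus $(n/C)$-strongly concave on $B(\lambda,1)$. Perturbing its linear term gives the bound on the multiplier. The inequality follows because multipliers are subgradients of $\Phi_t$.

(ii) By Lemma 2.2, $x^*-x=\sum_un_uAu$, where $u$ runs over the vertices, $\sum n_u=n$ and $n_u\ge p_0n$. Round the $n_u$ to integers with the same sum. Every point of $\mathfrak X$ lies within distance $C$ of an integer point of $\mathfrak X$, by [4, Theorem 1] with a zero objective. So the rounded schedule ends within distance $C$ of such a point. By Assumption 1.1, a bounded change of the $n_u$, preserving their sum, removes the discrepancy. The counts remain nonnegative for large $n$. Finally, both $|\Phi_t(x)|$ and the expected cost of the schedule are at most $Cn$. ∎

We split time into blocks, as in analyses of re-solving policies [2, 6]. A block starting with $n$ remaining stages has length $\lceil\kappa n\rceil$. We fix $\kappa\le1/4$ so small that Lemma 7.2(i), at radius $R+2$, applies at the end of the block whatever the decisions, and moves the multiplier by at most $1$.

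Call the block *good* if it ends within $n^{0.9}$ of the fluid path issued from its initial state. A good block moves the multiplier by at most $Cn^{-0.1}$.

Start from an $R$-regular state. Stop at the end of the first bad block, or at the first end of a block with at most $2k$ stages remaining. If $k\ge k_0$, for a suitable constant $k_0$, all states met at the ends of blocks are $(R+2)$-regular and feasible.

**Lemma 7.3.** *There are $L_0$ and $n_0$ such that the following holds for $L\ge L_0$, $n\ge n_0$ and every $R$-regular $x\in\mathbb Z^m$:*

$$\Phi_t(x)-C\le Q^L_t(x)\le V_t(x)\le\Phi_t(x)+Cn^{0.2}. \tag{20}$$

*Moreover, put $e_s=(c_s+A^\top\lambda)\cdot(u_s-u_s(\lambda))\ge0$. The optimal penalized policy from $x$ satisfies*

$$\mathbb E\sum_{s\ge t}e_s+\mathbb E\big[g^L(x_T)-\lambda\cdot(x_T-x^*)\big]\le Cn^{0.2}, \tag{21}$$

*and the expression in brackets is nonnegative.*

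*Proof.* Every $\lambda'\in N_{\mathfrak X}(x^*)$ is a nonnegative combination of active $\ell_i$ with coefficients at most $C|\lambda'|$. Hence

$$g^L(y)\ge\lambda'\cdot(y-x^*)\quad\text{for all }y,\ \text{ if }\lambda'\in N_{\mathfrak X}(x^*)\text{ and }|\lambda'|\le L/C. \tag{22}$$

The penalized cost of any policy equals
$$\sum_s(c_s+A^\top\lambda)\cdot u_s(\lambda)+\lambda\cdot(x-x^*)+\sum_se_s+\big[g^L(x_T)-\lambda\cdot(x_T-x^*)\big].$$
By Assumption 7.1, the first two terms have conditional mean $\Phi_t(x)+O(1)$. This proves the lower bound in (20). It also shows that (21) follows from the upper bound.

For the upper bound, play $u_s(\lambda)$ in each block, where $\lambda$ is the multiplier at the start of that block. Stop as described above with $k=k_0$, and finish with the schedule of Lemma 7.2(ii).

Consider a block from $t$ to $t'$ that starts with $n'$ remaining stages. Assumption 7.1 makes the covariances of the increments summable, so $\mathbb E|x_{t'}-\bar x_{t'}|^2\le Cn'$. By Lemma 7.2(i), the expectation of the cost of the block plus $\Phi_{t'}(x_{t'})$ is at most $\Phi_t(x_t)+C$. By Chebyshev's inequality, the block is bad with probability at most $C(n')^{-0.8}$. Finishing then costs at most $Cn'$ in excess of $\Phi_{t'}$. Summing $C(n')^{0.2}$ over the geometrically decreasing values $n'$ proves (20). ∎

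**Proposition 7.4.** *After increasing $L_0$ and $n_0$, there are finite numbers $\varepsilon(L)\to0$ such that*
$$0\le V_t(x)-Q^L_t(x)\le\varepsilon(L)$$
*for $L\ge L_0$, $n\ge n_0$ and every $R$-regular $x\in\mathbb Z^m$. They do not depend on the horizon or on the market process.*

*Proof.* Fix a large $k$. Suppose first that $n\le2k$ and that $x$ is feasible. Follow the optimal penalized policy until its next decision would make $\mathfrak X$ unreachable, and then switch to a feasible schedule. When a switch occurs, the penalized policy surely pays a penalty of at least $L$. Hence
$$V_t(x)-Q^L_t(x)\le\varepsilon_k(L):=\mathbb E\Big(C\sum_{s=1}^{2k}(K+|\eta_s|)-L\Big)^+ ,$$
and $\varepsilon_k(L)\to0$ as $L\to\infty$.

For $n>2k$, follow the optimal penalized policy until the stopping rule applies. Then switch to the optimal policy for $V$. The excess cost is the expectation of $V-Q^L$ at the stopping date.

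Consider a block that starts with $n'$ remaining stages and multiplier $\lambda$. By the near-tie estimate in the proof of Lemma 2.2,
$$\mathbb P(u_s\ne u_s(\lambda))\le C\theta+\mathbb Ee_s/\theta\qquad(\theta>0).$$
Take $\theta=(n')^{-0.4}$. By (21), the expected number of stages with $u_s\neq u_s(\lambda)$ is at most $C(n')^{0.6}$. So the block ends at expected distance at most $C(n')^{0.6}$ from the fluid path, and is bad with probability at most $C(n')^{-0.3}$. In that case $V-Q^L\le C(n')^{0.2}$ at its end, by (20) at radius $R+2$.

Summing over the blocks gives $V_t(x)-Q^L_t(x)\le Ck^{-0.1}+\varepsilon_k(L)$. Take the infimum over $k$. ∎

### 7.2 Convergence and exactness

**Theorem 7.5.** *Suppose that Assumptions 1.1, 1.2 and 7.1 hold. Let $x\in\mathbb Z^m$ be $R$-regular at date $t$; condition (19) suffices for this. The quantities $n_0$, $n_1$ and $\delta_k$ below do not depend on $T$, on $x$, or on the market process.*

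*(i) Define $W^k$ by (17), starting from $\operatorname{conv}V_{T-k}$. There is a sequence $\delta_k\to0$ such that, for $n\ge\max(n_0,k)$,*
$$0\le V_t(x)-W^k_t(x)\le\delta_k .$$

*(ii) Suppose also that $N_{\mathfrak X}(x^*)$ contains the ball of radius $\rho>0$ about the multiplier of $x$. This always holds if $\mathfrak X$ is a single point. There is $n_1=n_1(R,\rho)$ such that, for $n\ge n_1$, both $V_t$ and $\mathbb E[V_t\mid\mathcal G_{t-1}]$ have a tight cut at $x$. In particular,*
$$V_t(x)=\operatorname{conv}V_t(x).$$

*Proof.* (i) By monotonicity, $W^k$ is at least the corresponding bound for the penalty $g^L$. Theorem 5.1 and Proposition 7.4 give
$$V_t(x)-W^k_t(x)\le\varepsilon(L)+C_Lk^{-\beta_L}.$$
Let $\delta_k$ be the infimum of the right side over $L\ge L_0$.

(ii) We may assume $\rho\le1$. We take $L_0$ large enough for (22) at radius $R+2$, and for the preceding results at radius $R+1$. We apply Lemma 6.1 to $f=V_t$ and $\hat f=\operatorname{conv}Q^L_t$, with $r=\delta\sqrt n$ and $\delta\le1$.

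*Step 1: regularity of $V_t$.* Let $t'=t+\lceil\kappa n\rceil$, decreasing $\kappa$ if necessary. For large $n$, every state reachable at $t'$ from $B(x,3\sqrt n)$ is $(R+1)$-regular. By Proposition 7.4, $V_{t'}$ coincides on these states with
$$g'=\min\{V_{t'},\,Q^{L_0}_{t'}+\varepsilon(L_0)\}.$$
By (7), $g'$ satisfies (6). On $B(x,3\sqrt n)$, $V_t$ is therefore the Bellman function of a problem with horizon $t'$ and final cost $g'$.

Proposition 3.5 shows that, on $B(x,2r)$, the second differences of $V_t$ are at most $C/n$ and vary by at most $\omega=C\sqrt\delta/n$. Here $C$ does not depend on $L$. With Theorem 4.4 and Proposition 7.4, conditions 1 and 2 of Lemma 6.1 hold for
$$\varepsilon=\varepsilon(L)+C_Ln^{-\beta_L}.$$

*Step 2: curvature of $\hat f$.* Let $y\in B(x,2\sqrt n)$ be an integer state. Its multiplier $\lambda'$ is within $Cn^{-1/2}$ of that of $x$. For large $n$, the ball $B(\lambda',\rho/2)$ thus lies in $N_{\mathfrak X}(x^*)$, and the fluid path from $y$ also ends at $x^*$. By (22), the bracket in (21) is at least $\frac\rho2|x_T-x^*|$. So the optimal penalized trajectory from $y$ satisfies
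$$\mathbb E|x_T-x^*|\le Cn^{0.2}/\rho .$$

Let $|z|=r$, and let $z'$ be a nearest lattice point to $z$. Couple the optimal penalized trajectories from $x\pm z'$ as in Section 4. At $j=\lfloor n^{0.2}\rfloor$ we have $\mathbb E|d_j|\le Cn^{0.2}/\rho$. Their difference changes only at disagreements, so
$$2|z'|\le\mathbb E|d_j|+C\,\mathbb E\sum_{i>j}\nu_i\le Cn^{0.2}/\rho+C\sqrt{n\,\mathbb E\mathcal E_j}.$$
Hence $\mathbb E\mathcal E_j\ge\delta^2/C$ for large $n$. Lemma 4.1 and (16), applied with $j$ remaining stages, give
$$\Delta_{z'}Q^L_t(x)\ge\gamma\delta^2/C-C_Lj^{-\beta_L}.$$
By (8) and (14), replacing $z'$ by $z$ and $Q^L_t$ by $\hat f$ introduces an error that tends to zero with $n$. Recall that $\gamma$ does not depend on $L$. So there is $\mu>0$, independent of $L$ and $\delta$, such that
$$\Delta_z\hat f(x)\ge\mu r^2/n\qquad(|z|=r)$$
for all $n$ large enough in terms of $L$, $\delta$ and $\rho$.

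*Step 3: choice of the parameters.* Lemma 6.1 applies as soon as
$$\mu>C_m\Big(C\sqrt\delta+\frac{\varepsilon(L)+C_Ln^{-\beta_L}}{\delta^2}\Big).$$
Choose $\delta$ small, then $L$ large, then $n_1$ large. This gives a tight cut for $V_t$. Regularity of $x$ does not depend on the node, so averaging these cuts gives one for $\mathbb E[V_t\mid\mathcal G_{t-1}]$. ∎

**Example 7.6 (Example 2.1 continued).** Add Gaussian shocks of any fixed positive variance. With the penalty $|x|$, Theorem 4.4 shows that the parity effect vanishes uniformly in $x$.

Now impose the firm constraint $x_T=0$. For each $\delta_0>0$ and all large $n$, Theorem 7.5 gives a tight cut at every integer $x$ with $\delta_0\le-x/n\le5-\delta_0$. In particular, the marginal value of volume is monotone on this range. Some interiority condition is necessary: for every $n\ge1$, the state $-1$ is infeasible while $0$ and $-2$ are feasible.

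## 8 Conclusion

For integer contract models with transient price shocks, the envelopes used by dual dynamic programming become accurate as the horizon recedes. Under penalized constraints and an arbitrary bounded market, any prescribed additive accuracy is reached with a number of integer stages that does not depend on the horizon. Under firm constraints and weakly dependent prices, the same holds for the lower bound at Slater states. When these constraints bind in all directions, the envelope is eventually exact there.

The results have three limitations. The constants deteriorate as the shock becomes small, and our exponent is not of practical size. Prices without a transient component, as in the numerical test of [3], are not covered. Finally, exactness concerns the cost-to-go averaged over the shock, so cuts computed separately for each realization of the shock need not attain it.
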